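# Importance Smoothing with Markov Proposals: A Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel variational Monte Carlo (PVMC) estimates the likelihood of a state space model by summing over every trajectory through $N$ particles per time-step. If the proposal factorises over time, its evidence lower bound (ELBO) is non-decreasing in $N$ and dominates the $N$-sample importance-weighted (IWAE) bound. We determine how much of this guarantee extends to Markov proposals, sampled as $N$ independent chains and combined with mixture weights. Assuming only that the likelihood is finite and positive and the importance ratios are well defined, we prove that for $N\ge4$ the ELBO dominates the IWAE bound with $\lfloor N/4\rfloor$ samples. The factor four cannot be improved. If the single-trajectory weight has finite variance, the likelihood estimator has at most $4N/(N+1)^2$ times that variance, and this constant is optimal for every $N$. Both guarantees hold at every time horizon without mixing assumptions. Monotonicity fails: for each large even $N$, there is a three-state model in which doubling $N$ multiplies the variational gap by $\Omega(N)$.

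## 1 Introduction

State space models (SSMs) explain a time series through a latent Markov chain. When their components are neural networks, they are usually trained by maximising the expected logarithm of an unbiased likelihood estimator. The importance-weighted auto-encoder (IWAE) of Burda et al. (2016) builds this estimator from $N$ independent trajectories.

Brady, Nüsken and Li (2026), henceforth BNL, propose *parallel variational Monte Carlo* (PVMC), which recombines the same particles into $N^{T+1}$ trajectories. For proposals that are independent across time, they prove that recombination is never harmful. The PVMC ELBO is at least the IWAE bound, it is monotone in $N$, and the variance of the estimator is at most that of IWAE.

A factorised proposal cannot represent dependence between consecutive states. BNL therefore also derive weights for Markov proposals, a class that contains the exact posterior and the structured inference networks of Krishnan et al. (2017). Their Appendix E.2 establishes unbiasedness and suggests an implementation by independent chains. It leaves convergence open and makes no comparison with IWAE.

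The factorised proofs do not carry over, because a recombined trajectory is no longer a draw from the proposal. We show that recombination can now be harmful, and we find the worst-case cost.

Our contributions are the following.

- We prove that $N\ge 4$ independent chains give an ELBO at least as tight as IWAE with $\lfloor N/4\rfloor$ samples from the same Markov proposal. For weights of finite variance we also obtain the Monte Carlo convergence rate. Both results follow from a new inequality for negative moments.
- We construct two-state models showing that the factor four is optimal, and that our variance constant is exact for every $N$.
- We show that the ELBO is not monotone in $N$. We also show that the choice of sampler matters: if ancestors are drawn independently, no number of particles guarantees even the two-sample IWAE bound.

Section 2 fixes notation and Section 3 states the guarantees. Section 4 covers related work, Section 5 gives the examples, and Section 6 concludes. Proofs are in the appendices.

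## 2 Background

**State space models:** Fix observations $y_{0:T}$ from an SSM with initial density $P$, transition densities $M_t$ and observation densities $H_t$. Write

$$q_0(x)=P(x)H_0(y_0\mid x),\qquad q_t(x,x')=M_t(x'\mid x)H_t(y_t\mid x').$$

The likelihood is $L=p(y_{0:T})=\int\prod_t q_t\,dx_{0:T}$, and the smoothing distribution $Q$ has density $L^{-1}\prod_t q_t$. All densities are finite-valued and taken with respect to a $\sigma$-finite measure. Our examples have finitely many states. Replacing state $k$ by the uniform law on $[k,k+1)$ turns them into models on $\mathbb R$ without changing the law of any estimator.

**Markov proposals:** The proposal $V$ is a Markov chain with initial density $v_0$ and transition densities $v_t(x,x')$, which may depend on all the observations. We write $V(f)$ for the mean of $f(x_{0:T})$ under $V$. Our only standing assumption is:

> **(A)** $0<L<\infty$, and $v_t>0$ wherever $q_t>0$.

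The trajectory weight $W=\prod_{t=0}^T q_t/v_t$, with $0/0=0$, then satisfies $V(W)=L$.

**Importance-weighted bounds:** Let $X^1_{0:T},X^2_{0:T},\dots$ be independent draws from $V$, and set

$$\mathcal L^K_{\rm IWAE}=\mathbb E\Big[\log\frac1K\sum_{n=1}^K W(X^n_{0:T})\Big]\in[-\infty,\log L].$$

This is non-decreasing in $K$ (Burda et al., 2016). The case $K=1$ is the standard bound $\mathcal L_{\rm VAE}$.

**PVMC with mixture weights:** Let $m_t(x)=\frac1N\sum_{i=1}^N v_t(X^i_{t-1},x)$. The estimator of BNL's Appendix E.2 is

$$\hat L^N=\frac1{N^{T+1}}\sum_{n_0,\dots,n_T=1}^N\frac{q_0(X_0^{n_0})}{v_0(X_0^{n_0})}\prod_{t=1}^T\frac{q_t(X_{t-1}^{n_{t-1}},X_t^{n_t})}{m_t(X_t^{n_t})}.\tag{1}$$

For a factorised proposal it reduces to their main estimator. We write $\mathcal L^N_{\rm PVMC}=\mathbb E[\log\hat L^N]$ and call $\Delta^N=\log L-\mathcal L^N_{\rm PVMC}$ the *gap*. Except in Section 5.4, the particles are those of $N$ independent chains. As in BNL, the bounds being compared always use the same proposal.

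## 3 Importance smoothing with Markov proposals

**Backward representation:** Define

$$b_t(i\mid x)=\frac{v_t(X^i_{t-1},x)}{Nm_t(x)},$$

with $b_t(i\mid x)=1/N$ if $m_t(x)=0$. Start at a uniformly chosen particle at time $T$, and move backwards by choosing each parent according to $b_t$. The resulting trajectory has the random law

$$B(f)=\frac1N\sum_{n_0,\dots,n_T=1}^N f(X_0^{n_0},\dots,X_T^{n_T})\prod_{t=1}^T b_t(n_{t-1}\mid X_t^{n_t}).\tag{2}$$

Comparing (1) and (2) gives $\hat L^N=B(W)$. The measure $B$ depends only on the proposal and the particles. It is unbiased, that is, $\mathbb E[B(f)]=V(f)$ for integrable $f$ (Appendix A).

With a factorised proposal, $B$ gives every particle mass $1/N$. With a Markov proposal, these masses are products of up to $T$ random stochastic matrices. They might therefore be expected to degenerate over long horizons. The next result limits the damage uniformly in $T$.

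**Theorem 3.1.** *Let $V$ be any Markov proposal, $N\ge1$ and $a>0$. For every measurable real function $f$ of the trajectory with $\inf f>0$,*

$$\mathbb E\Big[B(f)^{-\frac{Na}{1+a}}\Big]\le V(f^{-a})^{\frac N{1+a}}.\tag{3}$$

*Proof.* See Appendix A. ∎

The function $f$ need not factorise over time. This matters because we apply (3) to affine functions of $W$.

### 3.1 Variance and consistency

Let $Q^N(\varphi)=B(W\varphi)/B(W)$ be the PVMC smoothing estimate, set to zero if $B(W)=0$.

**Theorem 3.2.** *Assume (A) and $V(W^2)<\infty$. For all $N\ge1$ and $T\ge0$,*

$$\operatorname{Var}[\hat L^N]\le\frac{4N}{(N+1)^2}\operatorname{Var}_V[W].\tag{4}$$

*For each $N$, no smaller constant is valid for all horizons, models and Markov proposals. Moreover, every measurable trajectory functional with $|\varphi|\le1$ satisfies*

$$\mathbb E\big[(Q^N(\varphi)-Q(\varphi))^2\big]\le\frac{16\,V(W^2)}{N L^2}.\tag{5}$$

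*Proof.* See Appendix B for the bounds and Proposition 5.1 for optimality. ∎

This extends BNL's Propositions 3.2 and 3.3 to Markov proposals under the same moment condition. As in their bounds, the horizon enters only through the moments of $W$, which may grow exponentially in $T$.

### 3.2 Evidence lower bound

A variance bound does not control the ELBO. The logarithm is sensitive to rare small values of $\hat L^N$, and the variance may be infinite. The following comparison needs no moment condition beyond (A).

**Theorem 3.3.** *Assume (A). For all $T\ge0$, $K\ge1$ and $N\ge4K$,*

$$\log p(y_{0:T})\ \ge\ \mathcal L^N_{\rm PVMC}\ \ge\ \mathcal L^K_{\rm IWAE}.\tag{6}$$

*Also, $\mathcal L^N_{\rm PVMC}\ge\mathcal L_{\rm VAE}$ for every $N\ge1$.*

*For $N\ge2$, let $K^*(N)$ be the largest $K$ for which (6) holds for all horizons, models and Markov proposals satisfying (A). Then*

$$\max\{1,\lfloor N/4\rfloor\}\le K^*(N)\le\lfloor (N+2)/4\rfloor.$$

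*In particular, $K^*(4K)=K^*(4K+1)=K$.*

*Proof.* See Appendix C for the guarantees and Proposition 5.1 for the upper bound on $K^*$. ∎

### 3.3 Restoring the hierarchy

The loss is caused by the mixture weights, and it can be removed at a computational price. Let $A_t(i,j)=v_t(X^i_{t-1},X^j_t)$, and let $A_t^{(i,j)}$ be this matrix without row $i$ and column $j$. Using matrix permanents, define

$$\pi_t(i,j)=\frac{A_t(i,j)\operatorname{per}A_t^{(i,j)}}{\operatorname{per}A_t}.$$

**Proposition 3.4.** *Assume (A), and replace $b_t(i\mid X_t^j)$ by $\pi_t(i,j)$ in $B(W)$. The resulting estimator is unbiased. Its ELBO is non-decreasing in $N$ and is at least $\mathcal L^N_{\rm IWAE}$.*

*Proof.* See Appendix D. ∎

This is a standard Rao–Blackwellisation, included for comparison. Exact permanents are #P-hard to compute (Valiant, 1979), whereas the mixture weights need $O(N^2)$ operations per time-step.

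## 4 Related work

Sums over all combinations of particles appear in tensor Monte Carlo (Aitchison, 2019) and in product-form estimators (Kuntz et al., 2022). Apart from BNL, the closest work is that of Heap et al. (2023). They give each particle exactly one child, which on a chain is the sampler studied here up to relabelling, and they prove unbiasedness. On a time series experiment they find this sampler comparable to IWAE, while independently drawn ancestors do markedly worse. Theorem 3.3 and Proposition 5.4 give worst-case counterparts of these observations. We know of no earlier guarantee relative to IWAE for (1) with general Markov proposals.

For one fixed integrand, deterministic mixture weights have no larger variance than ordinary importance weights (Elvira et al., 2019; see also Veach and Guibas, 1995). Our examples show that this comparison does not survive iteration in time.

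The marginal particle filter (Klaas et al., 2005) combines mixture weights with resampling. Lai et al. (2022) derive its ELBO and compare it with the particle filter one step at a time. Crucinio and Johansen (2023) prove limit theorems and error bounds for it, with bounded weights and time-dependent constants. The representation (2) is the backward particle interpretation of Del Moral et al. (2010), applied to chains without selection.

Comparisons between Monte Carlo objectives usually rest on conditional Jensen inequalities or the convex order (Burda et al., 2016; Mattei and Frellsen, 2022). Inequality (3) instead has the form of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), and we borrow from that literature the use of the reverse Minkowski inequality in an induction. Our extremal example is modelled on the near-extremal functions of Hardy's inequality, whose constant is also four.

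For two time-steps, the permanent weights define the discrete Schrödinger bridge of Pal and Wong (2020) and Harchaoui et al. (2024). The variance bound in Proposition 5.4 uses a standard coalescence argument, in the spirit of Cérou et al. (2011).

## 5 Examples

All examples have strictly positive initial and transition probabilities. They therefore satisfy both (A) and the stronger domination condition in BNL's Appendix E.2. The proofs are in Appendix E below.

### 5.1 A rare transient state: the factor four

**Proposition 5.1.** *Let $N\ge2$ and $0<c<4N/(N+1)^2$. There is a two-state SSM with Gaussian observations, and an observation sequence, such that with the prior as proposal*

$$\operatorname{Var}[\hat L^N]>c\operatorname{Var}_V[W],\qquad \mathcal L^N_{\rm PVMC}<\mathcal L^K_{\rm IWAE}\quad\text{for all }K\ge1/c.$$

For $N\ge2$, an integer $K>(N+2)/4$ is at least $(N+3)/4$, and so exceeds $(N+1)^2/(4N)$. Taking $c=1/K$ gives the upper bound in Theorem 3.3. In particular, the inequality $\mathcal L^N_{\rm PVMC}\ge\mathcal L^N_{\rm IWAE}$ fails for some Markov proposal at every $N\ge2$.

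### 5.2 Regime switching: data drawn from the model

The observations above are chosen adversarially. A loss approaching a factor of two already occurs on average in a correctly specified model.

Let $x_t\in\{-1,1\}$ be a stationary chain that keeps its state with probability $(1+\rho)/2$, where $0<\rho<1$. Let $y_t\in\{-1,1\}$ and $H_t(y\mid x)=(1+\varepsilon xy)/2$. Use the prior as the proposal.

**Proposition 5.2.** *With $\mathbb E_y$ denoting expectation over data from this model,*

$$\lim_{T\to\infty}\lim_{\varepsilon\to0}\lim_{N\to\infty}\frac{\mathbb E_y[\Delta^N]}{\mathbb E_y[\log L-\mathcal L^N_{\rm IWAE}]}=1+\rho^2.$$

### 5.3 Three states: failure of monotonicity

**Proposition 5.3.** *There is a constant $c>0$ with the following property. For every sufficiently large even $N$, some three-state SSM and Markov proposal with $T=1$ satisfy*

$$\Delta^{2N}\ge cN\,\Delta^N>0.$$

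### 5.4 Independent ancestors: collapse to a single sample

BNL first define their Markov sampler by drawing $X_t^1,\dots,X_t^N$ conditionally independently from $m_t$. Their Remark E.1 states that this agrees in law with independent chains up to relabelling. The two laws are in fact different, and the guarantee depends on which is used.

**Proposition 5.4.** *Assume (A), and draw the particles conditionally independently from $m_t$ at each $t\ge1$. Then (1) is unbiased and its ELBO is at least $\mathcal L_{\rm VAE}$. If $V(W^2)<\infty$, then*

$$\operatorname{Var}[\hat L^N]\le\big(1-(1-1/N)^{T+1}\big)\operatorname{Var}_V[W].$$

*However, for every $N$ there is a two-state model in which this ELBO is below $\mathcal L^2_{\rm IWAE}$.*

## 6 Conclusion

With Markov proposals and independent chains, PVMC is guaranteed to match IWAE with a quarter as many samples, and no larger fraction can be guaranteed. This is a worst-case statement, and recombination may still be very beneficial on a given model. It supports implementing the method with independent chains rather than independently drawn ancestors.

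Two cases remain open. For $N\ge6$ congruent to $2$ or $3$ modulo $4$, our bounds leave two consecutive candidates for $K^*(N)$. We have also not treated proposals that resample according to the particle weights.

## A Proof of Theorem 3.1

Let $\mathcal F_t$ be generated by the particles up to time $t$. Let $B_t^j$ be the law of the backward trajectory started at particle $j$ at time $t$:

$$B_0^j(f)=f(X_0^j),\qquad B_t^j(f)=\sum_i b_t(i\mid X_t^j)\,B_{t-1}^i\big(f(\cdot,X_t^j)\big).$$

Each $B_t^j$ is a probability measure on finitely many trajectories, all ending at $X_t^j$. Also, $B=\frac1N\sum_jB_T^j$.

We first check unbiasedness. Since $\sum_jv_t(X^j_{t-1},x)\,b_t(i\mid x)=v_t(X^i_{t-1},x)$, every $f\ge0$ satisfies

$$\mathbb E\Big[\sum_jB_t^j(f)\,\Big|\,\mathcal F_{t-1}\Big]=\sum_iB^i_{t-1}(\bar f),\qquad \bar f(x_{0:t-1})=\int v_t(x_{t-1},x)f(x_{0:t-1},x)\,dx.$$

Iterating gives $\mathbb E[B(f)]=V(f)$, which extends to integrable $f$ by linearity.

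Now put $\alpha=a/(1+a)$, so that $a(1-\alpha)=\alpha$. The arithmetic–geometric mean inequality gives $B(f)^N\ge\prod_jB_T^j(f)$. It therefore suffices to prove

$$\mathbb E\Big[\prod_{j=1}^NB_T^j(f)^{-\alpha}\Big]\le V(f^{-a})^{N(1-\alpha)}.\tag{7}$$

We use induction on $T$. For $T=0$ the left side is $V(f^{-\alpha})^N$, and (7) is Jensen's inequality.

For $T\ge1$, define the deterministic function

$$g(x_{0:T-1})=\Big(\int v_T(x_{T-1},x)\,f(x_{0:T-1},x)^{-a}\,dx\Big)^{-1/a}.$$

It is finite, satisfies $g\ge\inf f$, and has $V(g^{-a})=V(f^{-a})$. Condition on $\mathcal F_{T-1}$ and set

$$\nu_j(dx)=v_T(X^j_{T-1},x)\,dx,\qquad \phi_j(x)=B^j_{T-1}(f(\cdot,x)),\qquad \phi(x)=\sum_jb_T(j\mid x)\phi_j(x).$$

Then $B_T^j(f)=\phi(X_T^j)$, and the $X_T^j$ are conditionally independent with laws $\nu_j$. Hölder's inequality gives

$$\nu_j(\phi^{-\alpha})=\nu_j\big((\phi_j/\phi)^\alpha\phi_j^{-\alpha}\big)\le\nu_j(\phi_j/\phi)^\alpha\;\nu_j(\phi_j^{-a})^{1-\alpha}.\tag{8}$$

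For the first factor, the definition of $b_T$ gives $\sum_jv_T(X^j_{T-1},x)\phi_j(x)=Nm_T(x)\phi(x)$. Hence $\sum_j\nu_j(\phi_j/\phi)=N$, and so

$$\prod_j\nu_j(\phi_j/\phi)\le1.\tag{9}$$

For the second factor we use the reverse Minkowski inequality: for a probability measure $\nu$ and $a>0$, the map $h\mapsto\nu(h^{-a})^{-1/a}$ is concave on positive functions. The function $\phi_j$ is a finite convex combination of functions $f(x_{0:T-1},\cdot)$, all with $x_{T-1}=X^j_{T-1}$. Therefore

$$\nu_j(\phi_j^{-a})^{-1/a}\ge B^j_{T-1}(g).\tag{10}$$

Multiplying (8) over $j$ and using (9) and (10) yields

$$\mathbb E\Big[\prod_jB^j_T(f)^{-\alpha}\,\Big|\,\mathcal F_{T-1}\Big]\le\prod_jB^j_{T-1}(g)^{-\alpha}.$$

The induction hypothesis, applied to $g$, proves (7). ∎

## B Proof of Theorem 3.2

The case $N=1$ of (4) is an equality. For $N\ge2$, take $a=(N-1)/(N+1)$. The exponent in (3) is then $\theta=Na/(1+a)=(N-1)/2$.

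Let $h$ be bounded with $V(h)=0$, and apply (3) to $1+\varepsilon h$. Since $\mathbb E[B(h)]=0$ and $|B(h)|\le\sup|h|$, Taylor expansion gives

$$1+\tfrac12\theta(\theta+1)\varepsilon^2\,\mathbb E[B(h)^2]\le1+\tfrac12Na\,\varepsilon^2V(h^2)+O(\varepsilon^3).$$

Letting $\varepsilon\to0$,

$$\mathbb E[B(h)^2]\le\frac{Na}{\theta(\theta+1)}V(h^2)=\frac{4N}{(N+1)^2}V(h^2).\tag{11}$$

For a square-integrable centred $h$, apply (11) to its centred truncations. These converge to $h$ pointwise and in $L^2(V)$. Since $B$ has finite support, Fatou's lemma gives (11) for $h$. Taking $h=W-L$ proves (4).

For (5), put $w=W/L$ and write

$$Q^N(\varphi)-Q(\varphi)=\big(B(w\varphi)-V(w\varphi)\big)+Q^N(\varphi)\big(1-B(w)\big).$$

By (11) and $|Q^N(\varphi)|\le1$, each term has second moment at most $4V(w^2)/N$. The triangle inequality in $L^2$ completes the proof. ∎

## C Proof of Theorem 3.3

The IWAE bound is determined by the Laplace transform of the weight. Theorem 3.1 with $a=1$ involves instead the transform $V((1+sW)^{-1})$. The following lemma connects the two.

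**Lemma C.1.** *Let $u>0$, and let $Y\ge0$ satisfy $\mathbb E[e^{-Y}]=e^{-u}$. With $k=(e^{u/2}-1)/u$,*

$$\mathbb E\big[(1+kY)^{-1}\big]\le e^{-u/2}.$$

*Proof.* Put $c=ke^{-u/2}=(1-e^{-u/2})/u$, and let

$$G(z)=\frac1z-\frac1{e^z-1},\qquad G(0)=\frac12.$$

The function $G$ is continuous. It decreases on $\mathbb R$, because $G'(z)=(2\sinh(z/2))^{-2}-z^{-2}<0$ for $z\ne0$. The inequality $u\le2\sinh(u/2)$ gives $u/(e^u-1)\le e^{-u/2}$, that is, $G(u)\ge c$. Hence, for non-zero $z\le u$,

$$\frac{1-cz}{z}\ge\frac1{e^z-1}.$$

Since $1-cz\ge e^{-u/2}>0$, both sides have the sign of $z$. Taking reciprocals gives $z/(1-cz)\le e^z-1$, and therefore

$$\frac1{1-cz}\le1+c(e^z-1)\qquad\text{for all }z\le u.$$

Set $z=u-Y$. Then $1+kY=e^{u/2}(1-cz)$ and $\mathbb E[e^z]=1$, so the claim follows on taking expectations. ∎

We turn to the theorem. The first inequality in (6) follows from unbiasedness and Jensen's inequality. For the others, fix $\eta>0$ and put

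$$f=W+\eta,\qquad Z=B(f)=\hat L^N+\eta,\qquad Z_K=\frac1K\sum_{n=1}^Kf(X^n_{0:T}).$$

By monotone convergence as $\eta\downarrow0$, it suffices to compare $\mathbb E[\log Z]$ with $\mathbb E[\log Z_K]$. The comparison with $\mathcal L_{\rm VAE}$ follows from $\log B(f)\ge B(\log f)$ and unbiasedness.

**Representing the IWAE bound:** Let $\Phi(r)=-\log V(e^{-rf})$ for $r\ge0$. This function is continuous, concave and strictly increasing, with $\eta r\le\Phi(r)\le V(f)r$. Thus

$$\kappa(u)=\Phi^{-1}(u)/u,\qquad u>0,$$

is continuous and non-decreasing, with values in $[1/V(f),1/\eta]$.

Let $\xi$ be a standard exponential variable independent of the particles. For $r>0$,

$$\mathbb P\Big(\frac{\xi}{KZ_K}>r\Big)=e^{-K\Phi(r)}=\mathbb P\big(\Phi^{-1}(\xi/K)>r\big).$$

So $\xi/(KZ_K)$ has the law of $(\xi/K)\,\kappa(\xi/K)$. Taking expected logarithms gives

$$\mathbb E[\log Z_K]=-\mathbb E[\log\kappa(\xi/K)].\tag{12}$$

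**Bounding the PVMC ELBO:** The map $s(u)=\kappa(u)(e^{u/2}-1)$ is an increasing bijection of $(0,\infty)$. Lemma C.1, applied to $Y=\Phi^{-1}(u)f$ under $V$, gives

$$V\big((1+s(u)f)^{-1}\big)\le e^{-u/2}.$$

Apply Theorem 3.1 with $a=1$ to the function $1+s(u)f$. This yields

$$\mathbb P\Big(\frac{e^{2\xi/N}-1}{Z}>s(u)\Big)=\mathbb E\big[(1+s(u)Z)^{-N/2}\big]\le e^{-Nu/4}=\mathbb P\big(s(4\xi/N)>s(u)\big).$$

As $u$ is arbitrary, $(e^{2\xi/N}-1)/Z$ is stochastically dominated by

$$s(4\xi/N)=(e^{2\xi/N}-1)\,\kappa(4\xi/N).$$

Take expected logarithms and cancel the integrable term $\log(e^{2\xi/N}-1)$ to obtain

$$\mathbb E[\log Z]\ge-\mathbb E[\log\kappa(4\xi/N)].\tag{13}$$

If $N\ge4K$, then $\kappa(4\xi/N)\le\kappa(\xi/K)$. Equations (12) and (13) now give $\mathbb E[\log Z]\ge\mathbb E[\log Z_K]$. ∎

## D Proof of Proposition 3.4

Let $\mathcal G_N$ be generated by the unordered multisets $\{X_t^1,\dots,X_t^N\}$, $0\le t\le T$, together with all chains of index greater than $N$. These $\sigma$-fields decrease with $N$.

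Fix an enumeration of each multiset. Given $\mathcal G_N$, the first $N$ chains are obtained by drawing permutations $(\sigma_0,\dots,\sigma_T)$ with probability proportional to the joint density of the resulting chains. That density is proportional to

$$\prod_{t=1}^T\prod_{n=1}^NA_t(\sigma_{t-1}(n),\sigma_t(n)).$$

Thus $\sigma_0$ and the matchings $\sigma_t\sigma_{t-1}^{-1}$ are independent, $\sigma_0$ is uniform, and the $t$-th matching sends $i$ to $j$ with probability $\pi_t(i,j)$. The first chain therefore follows the indices $n_{0:T}$ with probability $\frac1N\prod_t\pi_t(n_{t-1},n_t)$.

The estimator is consequently $\mathbb E[W(X^1_{0:T})\mid\mathcal G_N]$, a reverse martingale with mean $L$. By symmetry it also equals $\mathbb E[\frac1N\sum_{n\le N}W(X^n_{0:T})\mid\mathcal G_N]$. Conditional Jensen inequalities give both ELBO comparisons. ∎

## E Proofs of the results in Section 5

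### E.1 Proof of Proposition 5.1

Consider a chain on $\{0,1\}$ that starts in state $1$ with probability $\delta$ and leaves it with probability $\beta\in(0,1)$ at each step. For now, state $0$ is absorbing. The time $\tau=\sum_{t=0}^Tx_t$ spent in state $1$ satisfies

$$V(\tau=k)=\delta\beta(1-\beta)^{k-1},\qquad1\le k\le T.$$

Let $F(k)=(1-\beta)^{-k/2}$ for $1\le k\le T$, and $F(0)=F(T+1)=0$. Put $d_t=F(t+1)-F(t)$ and $h=\sum_{t=0}^Td_tx_t$. Then $h=F(\tau)$ on every possible trajectory, so

$$V(h^2)=\frac{\delta\beta T}{1-\beta},\qquad V(h)=O(\delta)\quad\text{as }\delta\to0.$$

Suppose that exactly one chain starts in state $1$, and that it has $\tau=k\le T$. At each time $1\le t\le k$, a backward trajectory in state $0$ selects this chain as its parent with probability

$$\gamma=\frac{\beta}{N-1+\beta}.$$

Once in state $1$, it stays there down to time $0$. It therefore has $\tau=j$ with probability $\gamma(1-\gamma)^{k-j}$, for $1\le j\le k$. With $\lambda=(1-\gamma)\sqrt{1-\beta}$,

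$$B(h)=\sum_{j=1}^k\gamma(1-\gamma)^{k-j}F(j)=\gamma F(k)\frac{1-\lambda^k}{1-\lambda}.$$

The event in question has probability $N(1-\delta)^{N-1}\delta\beta(1-\beta)^{k-1}$. Summing over $k$, and noting that $V(h)^2=O(\delta^2)$, we get

$$\liminf_{\delta\to0}\frac{\operatorname{Var}[B(h)]}{\operatorname{Var}_V[h]}\ge\frac{N\gamma^2}{(1-\lambda)^2}\cdot\frac1T\sum_{k=1}^T(1-\lambda^k)^2.$$

The last average tends to $1$ as $T\to\infty$. As $\beta\to0$,

$$\frac\gamma{1-\lambda}\to\frac{1/(N-1)}{1/(N-1)+1/2}=\frac2{N+1}.$$

We can thus choose $\beta$, then $T$, then $\delta$, so that

$$\operatorname{Var}[B(h)]>c\operatorname{Var}_V[h].\tag{14}$$

Now give the transition $0\to1$ a small positive probability. On particle configurations that were already possible, $B(h)$ changes continuously. The other configurations have vanishing probability, and $|B(h)|\le\max|h|$. So (14) persists.

Take this chain as both the latent dynamics and the proposal. Let $H_t(\cdot\mid x)=\mathcal N(\varepsilon x,1)$ and $y_t=d_t+\varepsilon/2$. Then $W$ is proportional to $e^{\varepsilon h}$. As $\varepsilon\to0$, the ratio $\operatorname{Var}[\hat L^N]/\operatorname{Var}_V[W]$ tends to $\operatorname{Var}[B(h)]/\operatorname{Var}_V[h]$. Taylor expansion and unbiasedness also give

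$$\Delta^N=\frac{\varepsilon^2}2\operatorname{Var}[B(h)]+O(\varepsilon^3),\qquad\log L-\mathcal L^K_{\rm IWAE}=\frac{\varepsilon^2}{2K}\operatorname{Var}_V[h]+O(\varepsilon^3).$$

By (14), both claims hold for small $\varepsilon>0$ with $K=\lceil1/c\rceil$. Larger $K$ follow from monotonicity of the IWAE bound. ∎

### E.2 Proof of Proposition 5.2

Fix $T$, $\varepsilon\in(0,1)$ and the observations. Let $\mu_t$ be the empirical law of the particles at time $t$, and put $m_0=v_0$. Grouping the terms of (1) by state gives

$$\frac{\hat L^N}L=\sum_{x_{0:T}}Q(x_{0:T})\prod_{t=0}^T\frac{\mu_t(x_t)}{m_t(x_t)}.$$

The denominators are at least $(1-\rho)/2$, so this is a smooth function of $\mu_0,\dots,\mu_T$. Let $g_t(x)=2Q(x_t=x)$. Expanding about the uniform marginals gives

$$\frac{\hat L^N}L-1=\sum_{t=0}^T(\mu_t-m_t)(g_t)+R_N,$$

where $R_N$ is $O(1/N)$ in every $L^p$ with $p<\infty$. The terms of the sum are martingale differences. Also, $\hat L^N$ lies between $\min W>0$ and $\max W$. Expanding the logarithm and using $\mathbb E[\hat L^N]=L$, we find

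$$2N\Delta^N\to\operatorname{Var}[g_0(X_0)]+\sum_{t=1}^T\mathbb E\operatorname{Var}[g_t(X_t)\mid X_{t-1}],$$

where $X\sim V$. Likewise, $2N(\log L-\mathcal L^N_{\rm IWAE})\to\operatorname{Var}_V[W/L]$.

As $\varepsilon\to0$,

$$W/L=1+\varepsilon\sum_sx_sy_s+O(\varepsilon^2),\qquad g_t(x)=1+\varepsilon x\sum_s\rho^{|t-s|}y_s+O(\varepsilon^2).$$

The law of $y_{0:T}$ tends to that of independent uniform signs, and $\operatorname{Var}[X_t\mid X_{t-1}]=1-\rho^2$. After the limits in $N$ and $\varepsilon$, the ratio in the proposition is therefore

$$\frac1{T+1}\Big(\sum_{s=0}^T\rho^{2s}+(1-\rho^2)\sum_{t=1}^T\sum_{s=0}^T\rho^{2|t-s|}\Big).$$

Since $\sum_{j\in\mathbb Z}\rho^{2|j|}=(1+\rho^2)/(1-\rho^2)$, this tends to $1+\rho^2$. ∎

### E.3 Proof of Proposition 5.3

Fix a large integer $k$. We compare $N=2k$ with $N=4k$. Take observations whose law does not depend on the state, and drop their constant factor so that $L=1$. On $\{1,2,3\}$, let

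$$q_0=v_0=\Big(\frac{1-\delta}2,\frac{1-\delta}2,\delta\Big),\qquad v=\begin{pmatrix}1/2&1/2&0\\0&0&1\\3/4&1/4&0\end{pmatrix}.$$

The matrix $q$ has the same first two rows as $v$. Its third row is the probability vector

$$q(3,\cdot)=\Big(1-\frac1{4k}\Big)v(3,\cdot)-\frac14v(1,\cdot)+\Big(\frac14+\frac1{4k}\Big)v(2,\cdot).$$

The model and proposal transitions are $(1-\varepsilon)q+\varepsilon U$ and $(1-\varepsilon)v+\varepsilon U$, where every entry of $U$ is $1/3$.

**Reduction to one rare chain:** Configurations that are impossible at $\varepsilon=0$ have probability $O(\varepsilon)$, and $|\log\hat L^N|=O(\log(1/\varepsilon))$. On the other configurations, (1) is continuous at $\varepsilon=0$. Hence $\Delta^N\to\mathbb E[-\log Z]$ as $\varepsilon\to0$, where the chains follow $v$ and

$$Z=\frac1N\sum_jr(X_1^j),\qquad r(x)=\frac{\sum_iq(X_0^i,x)}{\sum_iv(X_0^i,x)}.$$

We have $Z\ge1/4$, because $q\ge v/4$ entrywise. If no chain starts in state $3$, then $Z=1$. The event that two or more do so contributes $O(\delta^2)$. Therefore

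$$\lim_{\delta\to0}\lim_{\varepsilon\to0}\frac{\Delta^N}{\delta}=ND_N,\qquad D_N=\mathbb E[-\log Z\mid\text{exactly one chain starts in }3].\tag{15}$$

**Estimating $D_N$:** On the conditioning event, $Z\in[1/4,3/2]$. The number $n$ of chains starting in state $1$ is binomial with parameters $N-1$ and $1/2$.

Suppose $1\le n\le N-2$. All denominators in $r$ are then positive, so $\mathbb E[Z\mid X_0^{1:N}]=1$. For $x\in\{1,2\}$,

$$r(x)=1-\frac1{4n}+\frac14\Big(\frac1n-\frac1k\Big)\frac{v(3,x)}{n/2+v(3,x)}.$$

In particular,

$$r(1)-r(2)=\frac{k-n}{k(2n+1)(2n+3)}.$$

Write $\asymp$ for equality up to absolute constant factors. On $[1/4,3/2]$ we have $z-1-\log z\asymp(z-1)^2$. Chains starting in state $2$ move deterministically, so

$$\mathbb E[-\log Z\mid X_0^{1:N}]\asymp\operatorname{Var}[Z\mid X_0^{1:N}]=\frac{n/4+3/16}{N^2}\big(r(1)-r(2)\big)^2\asymp\frac{(n-k)^2}{N^2k^2n^3}.$$

The event $n\notin[N/4,3N/4]$ has probability exponentially small in $N$, and $|\log Z|\le\log4$ on it. Off this event, the last expression is of order $(n-k)^2k^{-7}$ for both values of $N$.

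For $N=2k$ we have $\mathbb E[(n-k)^2]=k/2$. For $N=4k$ we have $\mathbb E[(n-k)^2]\ge(k-1/2)^2$. Thus, for large $k$ and absolute constants $C,c'>0$,

$$D_{2k}\le Ck^{-6},\qquad D_{4k}\ge c'k^{-5}.$$

By (15), choosing $\delta$ and then $\varepsilon$ small gives $\Delta^{4k}\ge 2ck\,\Delta^{2k}$ for an absolute $c>0$. Finally, $\Delta^{2k}>0$ by strict concavity of the logarithm. Indeed, $\hat L^{2k}$ equals $W(x_{0:1})$ when every chain follows $x_{0:1}$, and $W$ is not constant. ∎

### E.4 Proof of Proposition 5.4

Realise the sampler by giving every particle an independent uniform ancestor and then applying $v_t$. Given all particle positions, the ancestors are independent with laws $b_t(\cdot\mid X_t^j)$. Hence $B(f)$ is a conditional expectation of the average of $f$ over the $N$ ancestral lines.

Given the ancestor indices, each line has law $V$, and two lines that share no particle are independent. This proves unbiasedness, and $\log B(W)\ge B(\log W)$ then gives the comparison with $\mathcal L_{\rm VAE}$.

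Two lines started from independent uniform indices are disjoint with probability $(1-1/N)^{T+1}$. Otherwise the covariance of their weights is at most $\operatorname{Var}_V[W]$. Conditional expectation does not increase variance, so the variance bound follows.

For the last claim, let both the model and the proposal start uniformly on $\{0,1\}$ and never move. Choose the observation densities so that $W$ is proportional to $1+2x_0$. Then $\hat L^N$ is proportional to $1+2S_T$, where $S_t$ is the fraction of particles in state $1$ at time $t$.

The process $S_t$ is a Wright–Fisher martingale. It is absorbed almost surely, at $0$ or $1$ with equal probability. As $T\to\infty$, the ELBO therefore tends to $\mathcal L_{\rm VAE}$. This is strictly below $\mathcal L^2_{\rm IWAE}$, and the difference between the two does not depend on $T$.

Fix a sufficiently large $T$ and give both changes of state a small positive probability. The strict inequality persists by the continuity argument of Appendix E.1. ∎
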